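\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\begin{document}

\title{\textbf{Universal nonmonotone methods with a separate complexity bound for each objective in H\"older smooth nonconvex multiobjective optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonconvex multiobjective problems with convex constraints in which the objectives are bounded below and the $i$th gradient is H\"older continuous with its own exponent $\theta_i$. Existing bounds allow $\mathcal{O}(\epsilon^{-(1+1/\theta_{\min})})$ gradient evaluations of every objective, where $\theta_{\min}=\min_i\theta_i$. We show that the number of evaluations of each objective can be governed by its own smoothness alone. The main result concerns $(\delta,\epsilon)$-Pareto critical points, the Goldstein-type relaxation in which gradients at distance up to $\delta$ may be combined. Given a bound $G$ on the gradients within distance $\delta$ of the feasible set, a randomized method reaches such a point after
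$\mathcal{O}\left(\epsilon^{-\frac{3(1+\theta_i)}{1+3\theta_i}}\right)$
expected evaluations of the $i$th objective, for all $i$ simultaneously, when $\delta$ and the number of objectives are fixed. The exponent lies between $3/2$ and $3$ for every $\theta_i\in[0,1]$. The method uses no H\"older constant or exponent, and no iterate exceeds the initial value of an objective by more than $G\delta/3$. For the classical criticality measure and positive exponents, a deterministic method needs $\mathcal{O}(\epsilon^{-(1+1/\theta_i)})$ evaluations of the $i$th objective. In high dimension, and for small fixed $\delta$, both orders in $\epsilon$ are optimal up to logarithmic factors among randomized first-order methods whose output nearly dominates the starting point. This holds even if all the other objectives are linear and known.
\\[2mm]
{\bf Keywords:} Multiobjective optimization; H\"older continuous gradients; Universal methods; Goldstein stationarity; Lower complexity bounds
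\end{abstract}

\section{Introduction}

\subsection*{Motivation}

The objectives of a multiobjective problem often come from unrelated models. One may be smooth and costly to evaluate, while another is cheap but barely differentiable. Problems with objectives of very different cost are studied, for instance, in \cite{TE}. The standard descent methods \cite{FS,DI} make no such distinction, since they compute the whole Jacobian at each iteration.

The known complexity bounds reflect this. With Lipschitz continuous gradients, $\mathcal{O}(\epsilon^{-2})$ iterations suffice to find an $\epsilon$-approximate Pareto critical point \cite{FVV}, and this order is sharp \cite{Sampaio}. A common H\"older exponent is treated in \cite{CDM}. Pinheiro and Grapiglia \cite{PG} allowed each objective $f_i$ to have its own exponent $\theta_i\in(0,1]$. They proved a bound of $\mathcal{O}(\epsilon^{-(1+1/\theta_{\min})})$ iterations for a class of nonmonotone line search methods that are \emph{universal}, meaning that the H\"older data are not used. The same order holds for composite problems \cite{MIY}. Thus the roughest objective sets the cost of all the others, and the exponent tends to infinity as $\theta_{\min}\to0$. In convex scalar optimization both effects can be avoided. Gradient sliding \cite{Lan} evaluates the smooth and nonsmooth terms of a sum at different rates, and the universal methods of Nesterov \cite{Nesterov} have bounds that stay polynomial down to $\theta=0$.

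Here we remove both effects for nonconvex multiobjective problems. The second one is unavoidable for the classical criticality measure, already with one objective \cite{GD7}. We therefore work mainly with the relaxation of Goldstein \cite{Goldstein}, used for multiobjective problems in \cite{GP}, in which gradients taken in a ball of radius $\delta$ may be combined. Our results are the following, with all data other than $\epsilon$ fixed.
\begin{itemize}
\item[(i)] If a bound on the gradients near the feasible set is known, a universal randomized method reaches a $(\delta,\epsilon)$-Pareto critical point after
\begin{equation}\label{eq:main}
\mathcal{O}\left(\epsilon^{-\frac{3(1+\theta_i)}{1+3\theta_i}}\right)
\end{equation}
expected evaluations of $f_i$, for every $i$ and any $\theta_1,\ldots,\theta_m\in[0,1]$ (Theorem \ref{thm:upper}).
\item[(ii)] For the measure and the problem class of \cite{PG}, a universal deterministic method needs $\mathcal{O}(\epsilon^{-(1+1/\theta_i)})$ evaluations of $f_i$ (Theorem \ref{thm:zero}).
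\item[(iii)] Both methods return points that dominate the starting point up to a small tolerance. Among randomized methods with this property, in high dimension and for small fixed $\delta$, neither order can be improved by more than logarithmic factors for any one objective, even if the others are free (Theorem \ref{thm:lower} and Corollary \ref{cor:opt}).
\end{itemize}
For example, let $\theta_1=1$ and $\theta_2=1/10$. The bound in \cite{PG} is of order $\epsilon^{-11}$ for both objectives. Result (ii) lowers the first count to $\epsilon^{-2}$. For the relaxed criterion, (i) gives $\epsilon^{-3/2}$ and $\epsilon^{-33/13}$.

The closest results to (i) concern one objective. For Lipschitz functions, dimension-free bounds for Goldstein stationarity begin with \cite{ZLJSJ}. The order $\delta^{-1}\epsilon^{-3}$ is attained even with stochastic gradients \cite{CMO}, and Kornowski \cite{Kornowski} proved a matching lower bound for exact gradients. With Lipschitz gradient and Hessian, the order $\delta^{-1/2}\epsilon^{-3/2}$ is obtained in \cite{CMO}. These are the two endpoint exponents in \eqref{eq:main}. The contribution here is the range $0<\theta_i<1$, where the exponent is smaller than both $3$ and $1+1/\theta_i$, and above all the fact that $m$ different accelerated rates can be attained in one run without convexity.

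Acceleration relies on gradient steps, and a gradient step for one objective may harm another that is not being evaluated. We use the radius $\delta$ to avoid this. Each objective receives its own copy of the variable, tied to a central copy by a quadratic penalty, and its own random clock. Several tools are borrowed. Exponentially distributed step lengths come from the continuized acceleration of Even et al.\ \cite{Even}, and were used for nonconvex problems in \cite{ZC,Hermant}. The projected update of a velocity follows \cite{CMO}. Unequal sampling rates are familiar from accelerated coordinate descent \cite{AQRY,NS}, and the test that adapts them is that of \cite{Nesterov}. The lower bound uses shifted coordinates as in \cite{NY}, local smoothing as in \cite{GN} and random rotations as in \cite{CDHS}. We combine them with a tree of order statistics, which keeps the H\"older constant under control along a long chain.

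\subsection*{Contents}
Section \ref{sec:def} introduces the two criticality measures. Section \ref{sec:method} contains the randomized method and its analysis, and Section \ref{sec:zero} treats the classical measure. The lower bounds are proved in Section \ref{sec:lower}.

\subsection*{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $B[x;r]$ for a closed Euclidean ball, and $\Pi_Z$ for the projection onto a closed convex set $Z$. We set $I=\{1,\ldots,m\}$ and $t_+=\max\{t,0\}$, the latter componentwise for vectors. The vector of ones is $\one$, and $\one_S$ is the indicator vector of $S$. For $y\in\R^{n+1}$, the first $n$ components form $\hat y\in\R^n$ and the last one is $[y]_{n+1}$.

\section{Problem Definition and Auxiliary Results}\label{sec:def}

Let $\Omega\subset\R^n$ be nonempty, closed and convex, and let $f_1,\ldots,f_m:\R^n\to\R$ be continuously differentiable. Starting from $x_0\in\Omega$, we address the problem
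\begin{equation}\label{eq:problem}
\min\ F(x)=(f_1(x),\ldots,f_m(x))^T\quad\text{s.t.}\quad x\in\Omega.
\end{equation}
An \emph{evaluation of $f_i$} returns $f_i(x)$ and $\nabla f_i(x)$ at one point $x$. Only evaluations are counted. A point $x\in\Omega$ is \emph{Pareto critical} if no $d\in\Omega-x$ satisfies $\nabla f_i(x)^Td<0$ for all $i\in I$. As in \cite{PG}, it is \emph{$\epsilon$-approximate Pareto critical} if $\|s(x)\|\le\epsilon$, where $s(x)$ solves
\begin{equation}\label{eq:sub}
\min_{d\in\Omega-x}\ \max_{i\in I}g_i^Td+\frac{\|d\|^2}{2}
\end{equation}
with $g_i=\nabla f_i(x)$. We will need two elementary facts about this subproblem.

\begin{lemma}\label{lem:sub}
Let $s$ and $\tilde s$ solve \eqref{eq:sub} for the vectors $g_i$ and $\tilde g_i$, respectively. Then $g_i^Ts\le-\|s\|^2$ for all $i\in I$, and
\[
\|s-\tilde s\|^2\le(\|s\|+\|\tilde s\|)\max_{i\in I}\|g_i-\tilde g_i\|.
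\]
\end{lemma}

\begin{proof}
The objective $h$ of \eqref{eq:sub} is $1$-strongly convex, so $h(d)\ge h(s)+\|d-s\|^2/2$ on $\Omega-x$. The choice $d=0$ gives the first claim. For the second, take $d=\tilde s$, add the symmetric inequality for $\tilde h$, and use $|h(d)-\tilde h(d)|\le\|d\|\max_i\|g_i-\tilde g_i\|$.
\end{proof}

The relaxed measure looks for a feasible direction that is a descent direction on a whole ball.

\begin{definition}
For $\delta>0$ and $x\in\Omega$, let
\[
\chi_\delta(x)=\max_{d\in\Omega-x,\ \|d\|\le\delta}\ \ \min_{i\in I,\ y\in B[x;\delta]}\ \frac{-\nabla f_i(y)^Td}{\delta}.
\]
We call $x$ a $(\delta,\epsilon)$-Pareto critical point of \eqref{eq:problem} if $\chi_\delta(x)\le\epsilon$.
\end{definition}

\begin{remark}\label{rem:gold}
If $B[x;\delta]\subset\Omega$, the minimax theorem shows that $\chi_\delta(x)$ is the distance from the origin to $\operatorname{conv}\{\nabla f_i(y):i\in I,\ y\in B[x;\delta]\}$. Hence, for $\Omega=\R^n$ we have $\chi_\delta(x)\le\|s(x)\|$, and for $m=1$ we recover Goldstein stationarity.
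\end{remark}

The relaxation is consistent with Pareto criticality.

\begin{lemma}
If $x_k\in\Omega$, $x_k\to x^*$, $\delta_k\to0$ and $\chi_{\delta_k}(x_k)\to0$, then $x^*$ is Pareto critical.
\end{lemma}

\begin{proof}
Otherwise some $z\in\Omega$ satisfies $\nabla f_i(x^*)^T(z-x^*)<0$ for all $i$. For large $k$, the direction $\delta_k(z-x_k)/\|z-x_k\|$ belongs to $\Omega-x_k$. By continuity of the gradients, $\liminf_k\chi_{\delta_k}(x_k)>0$, a contradiction.
\end{proof}

\begin{remark}\label{rem:dom}
A stationary point of a single $f_i$ on $\Omega$ is Pareto critical. So criticality alone can be reached while ignoring $m-1$ objectives, and separate counts make sense only if the output is also required not to be much worse than $x_0$ in any objective. The methods in \cite{PG} have this property, with the sum of their nonmonotonicity terms as tolerance. We require it throughout.
\end{remark}

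\section{A Universal Method with One Clock per Objective}\label{sec:method}

Let $\Omega_\delta=\Omega+B[0;\delta]$, which is a convex set. Our assumptions are as follows.
\\[0.2cm]
\noindent\textbf{A1} For each $i\in I$ there are $H_i>0$ and $\theta_i\in[0,1]$ with $\|\nabla f_i(x)-\nabla f_i(y)\|\le H_i\|x-y\|^{\theta_i}$ for all $x,y\in\Omega_\delta$.
\\[0.2cm]
\noindent\textbf{A2} There is $\Delta>0$ with $\min_{i\in I}\{f_i(x_0)-f_i(x)\}\le\Delta$ for all $x\in\Omega$.
\\[0.2cm]
\noindent\textbf{A3} We have $\|\nabla f_i(x)\|\le G$ for all $i\in I$ and $x\in\Omega_\delta$.
\\[0.2cm]
Assumption A2 holds as soon as one objective is bounded below on $\Omega$, and A3 holds for some $G$ when $\Omega$ is compact. Integrating A1 along a segment gives
\begin{equation}\label{eq:holder}
f_i(y)\le f_i(x)+\nabla f_i(x)^T(y-x)+H_i\|y-x\|^{1+\theta_i},\quad x,y\in\Omega_\delta.
\end{equation}

Set $r=\delta/3$ and $\kappa=2G/r$. Define $\varphi:\R\to\R$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+/(Gr)\}$, so that $\varphi(t)\ge(t-Gr/2)_+$. For $y\in\R^{n+1}$, let
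\[
c_i(y)=f_i(\hat y)-f_i(x_0)-G[y]_{n+1}.
\]
Under A3, $c_i$ is $\sqrt2G$-Lipschitz on $\Omega_\delta\times\R$. The method works with $m+1$ copies $Y=(y^0,\ldots,y^m)$ of the variable $y$, with velocities $V=(v^0,\ldots,v^m)$, and with the merit function
\begin{equation}\label{eq:merit}
\Phi(Y)=G[y^0]_{n+1}+\sum_{i\in I}\left(\varphi(c_i(y^i))+\frac\kappa2\|y^i-y^0\|^2\right).
\end{equation}
Let $\nabla_j\Phi$ be the gradient with respect to $y^j$. For $i\in I$, computing $\nabla_i\Phi$ requires one evaluation of $f_i$ only. Computing $\nabla_0\Phi$ requires none.

\begin{mdframed}
\noindent\textbf{Algorithm 1.} Universal Nonmonotone Method with One Clock per Objective
\step{0} Given $x_0\in\Omega$, $\delta>0$ and $G\ge\epsilon>0$, set
\[
\eta=\frac{m\delta}{\epsilon},\quad \nu=\frac{\epsilon\delta}{25m},\quad K_0=3m\sqrt{G/\epsilon},\quad K_i=5\sqrt{mG/\epsilon}\quad(i\in I).
\]
Let every copy in $Y_0$ be $(x_0,0)$, and set $k:=0$.
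\step{1} Set $Y:=Y_k$, $V:=0$ and $t:=0$. Let $Z^i=B[0;r]\subset\R^{n+1}$ for $i\in I$, and $Z^0=\{v\in B[0;r]:x_k+2\hat v\in\Omega\}$.
\step{2.1} Let $K=K_0+\cdots+K_m$. Draw independently an exponential variable $\tau$ with mean $1/K$ and an index $j\in\{0,\ldots,m\}$ with probabilities $K_j/K$. Set $\bar\tau=\min\{\tau,1-t\}$, $Y:=Y+\bar\tau V$ and $t:=t+\bar\tau$. If $t=1$, go to Step 3.
\step{2.2} Compute
\[
v^+=\Pi_{Z^j}\left(v^j-\frac{\eta}{K_j}\nabla_j\Phi(Y)\right)\quad\text{and}\quad p=\frac{v^+-v^j}{K_j}.
\]
\step{2.3} If $j\in I$ and the inequality
\begin{equation}\label{eq:test}
f_j(\hat y^j+\hat p)\le f_j(\hat y^j)+\nabla f_j(\hat y^j)^T\hat p+\frac{K_j^2}{4\eta}\|p\|^2+\frac{\nu}{K_j}
\end{equation}
fails, double $K_j$. In all cases, set $y^j:=y^j+p$ and $v^j:=v^+$, and return to Step 2.1.
\step{3} For each $i\in I$, replace $y^i$ by its projection onto $B[y^0;r]$. If $\Phi(Y)\le\Phi(Y_k)$, set $Y_{k+1}=Y$; otherwise set $Y_{k+1}=Y_k$. Set $x_{k+1}=\hat y^0_{k+1}$ and $k:=k+1$, and return to Step 1.
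\end{mdframed}

\begin{remark}
An iteration lasts one unit of the time $t$, and $K_j$ is the rate at which copy $j$ is selected. The rates carry over from one iteration to the next. Every inner step is accepted, even if it increases $\Phi$ or the objectives. The test \eqref{eq:test} only decides how often $f_j$ will be evaluated.
\end{remark}

We first locate the copies and relate $\Phi$ to the objectives.

\begin{lemma}\label{lem:inv}
Suppose that A2 and A3 hold. For every $k$:
\begin{itemize}
\item[(a)] throughout Steps 2.1--2.3, $\hat y^0\in\Omega$ and $\hat y^i\in B[x_k;\delta]$ for all $i\in I$;
\item[(b)] the projections in Step 3 do not increase $\Phi$;
\item[(c)] $\Phi(Y_k)\ge-\Delta-Gr$, and $f_i(x_k)\le f_i(x_0)+Gr$ for all $i\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
By induction, we may assume $x_k\in\Omega$ and $\|y_k^i-y_k^0\|\le r$. Fix $j$. Let $v_0=0,v_1,\ldots,v_a$ be the values taken so far by $v^j$ in the iteration, and let $1\le R_1\le\cdots\le R_a$ be the values of $K_j$ used to compute $v_1,\ldots,v_a$. The steps $p$ added to $y^j$ sum to
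\[
\sum_{l=1}^a\frac{v_l-v_{l-1}}{R_l}=\sum_{l=1}^{a-1}\left(\frac1{R_l}-\frac1{R_{l+1}}\right)v_l+\frac{v_a}{R_a}.
\]
The coefficients are nonnegative and sum to $1/R_1\le1$. Since $Z^j$ is convex and contains $0$, this vector lies in $Z^j$. So does the total displacement in Step 2.1, because $t\le1$. Hence $y^j\in y_k^j+2Z^j$, which gives (a) since $3r=\delta$.

If $\|y^i-y^0\|=\rho>r$, the projection decreases the quadratic term by at least $\kappa r(\rho-r)=2G(\rho-r)$. It increases $\varphi(c_i(y^i))$ by at most $\sqrt2G(\rho-r)$. This proves (b).

All summands in \eqref{eq:merit} are nonnegative. Keeping only the $i$th one and writing $\rho=\|y_k^i-y_k^0\|$, we get
\[
\Phi(Y_k)\ge G[y_k^0]_{n+1}+c_i(y_k^0)-\sqrt2G\rho-\frac{Gr}2+\frac\kappa2\rho^2\ge f_i(x_k)-f_i(x_0)-Gr.
\]
Now (c) follows from A2 and $\Phi(Y_k)\le\Phi(Y_0)=0$.
\end{proof}

Next we show that each rate is controlled by the smoothness of its own objective.

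\begin{lemma}\label{lem:rates}
Suppose that A1--A3 hold. Then, at all times,
\begin{equation}\label{eq:Kbar}
K_i\le\bar K_i\equiv\max\left\{5\sqrt{\frac{mG}{\epsilon}},\ 2\left(\frac{10mH_i\delta^{\theta_i}}{\epsilon}\right)^{\frac{2}{1+3\theta_i}}\right\},\quad i\in I.
\end{equation}
Each iteration ends almost surely. Conditionally on the previous iterations, it makes at most $2\bar K_i+1$ expected evaluations of $f_i$.
\end{lemma}

\begin{proof}
By the weighted arithmetic--geometric mean inequality and $2^{1+\theta_i}5^{1-\theta_i}\le10$,
\[
\frac{K_i^2}{4\eta}\|p\|^2+\frac{\nu}{K_i}\ge\left(\frac{K_i^2\|p\|^2}{4\eta}\right)^{\frac{1+\theta_i}2}\left(\frac\nu{K_i}\right)^{\frac{1-\theta_i}2}\ge\frac{\epsilon K_i^{(1+3\theta_i)/2}}{10m\delta^{\theta_i}}\|p\|^{1+\theta_i}.
\]
In view of \eqref{eq:holder}, the test \eqref{eq:test} cannot fail once $K_i^{(1+3\theta_i)/2}\ge10mH_i\delta^{\theta_i}/\epsilon$. This gives \eqref{eq:Kbar}. As the rates are bounded, $t$ reaches $1$ almost surely.

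Condition on the state before an execution of Step 2.1. The probability that Step 2.2 follows with $j=i$ is $K_i\int_0^{1-t}e^{-Ku}du=K_i\E[\bar\tau]$. The values $\bar\tau$ sum to $1$ over the iteration, so copy $i$ is updated at most $\bar K_i$ times in expectation. Each update needs two evaluations of $f_i$, and Step 3 needs one.
\end{proof}

The key estimate is an expected decrease at every iterate that is not critical. To pay for failed tests we use the nonincreasing quantity
\[
\Psi=\sum_{i\in I}\frac{8Gr}{K_i},
\]
whose value at the start of iteration $k$ is denoted by $\Psi_k$.

\begin{lemma}\label{lem:dec}
Suppose that A1--A3 hold, and let $\E_k$ be the expectation conditional on the first $k$ iterations. If $\chi_\delta(x_k)>\epsilon$, then
\[
\E_k\left[\Phi(Y_{k+1})+\Psi_{k+1}\right]\le\Phi(Y_k)+\Psi_k-\frac{2}{25}\epsilon\delta.
\]
\end{lemma}

\begin{proof}
Let $d$ attain the maximum that defines $\chi_\delta(x_k)$, and put $v^*=\frac15(d,-\epsilon\delta/G)$. Then $\|v^*\|^2\le2\delta^2/25\le r^2$, and $v^*\in Z^j$ for all $j$. The quadratic terms of $\Phi$ are unchanged when all copies move by the same vector. Hence, by Lemma \ref{lem:inv}(a) and $\varphi'\ge0$, throughout Steps 2.1--2.3 we have
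\begin{equation}\label{eq:diag}
\sum_{j=0}^m\nabla_j\Phi(Y)^Tv^*=-\frac{\epsilon\delta}5+\frac15\sum_{i\in I}\varphi'(c_i(y^i))\left(\nabla f_i(\hat y^i)^Td+\epsilon\delta\right)\le-\frac{\epsilon\delta}5.
\end{equation}
Consider
\[
\mathcal E=\Phi(Y)+\Psi+\frac1{2\eta}\sum_{j=0}^m\|v^j-v^*\|^2.
\]
Set $\nu_0=0$ and $\nu_i=\nu$ for $i\in I$. We claim that Steps 2.2--2.3 increase $\mathcal E$ by at most
\begin{equation}\label{eq:jump}
\frac{g^T(v^*-v^j)+\nu_j}{K_j},\qquad g=\nabla_j\Phi(Y),
\end{equation}
where all quantities are taken before these steps. The optimality condition for the projection gives
\[
\frac{\|v^+-v^*\|^2-\|v^j-v^*\|^2}{2\eta}\le\frac{g^T(v^*-v^+)}{K_j}-\frac{K_j^2}{2\eta}\|p\|^2.
\]
Write the change of $\Phi$ as $g^Tp+\mathcal R$. Since $g^Tp=g^T(v^+-v^j)/K_j$, it remains to check that $\mathcal R-K_j^2\|p\|^2/(2\eta)$, plus the change of $\Psi$, is at most $\nu_j/K_j$.

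For $j=0$ this holds because $\mathcal R=m\kappa\|p\|^2/2$ and $K_0^2\ge6m^2G/\epsilon=m\kappa\eta$. For $j\in I$, let $e=f_j(\hat y^j+\hat p)-f_j(\hat y^j)-\nabla f_j(\hat y^j)^T\hat p$. The function $\varphi'$ is $1/(Gr)$-Lipschitz with values in $[0,1]$, so
\[
\mathcal R\le\frac\kappa2\|p\|^2+\frac{\left(c_j(y^j+p)-c_j(y^j)\right)^2}{2Gr}+e_+\le\kappa\|p\|^2+e_+\le\frac{K_j^2}{4\eta}\|p\|^2+e_+,
\]
where we used $K_j^2\ge24mG/\epsilon=4\kappa\eta$. If \eqref{eq:test} holds, the claim follows. If it fails, then $e_+\le2G\|p\|\le4Gr/K_j$, and doubling $K_j$ decreases $\Psi$ by $4Gr/K_j$. This proves \eqref{eq:jump}.

Now condition on the state $(Y,V,t,K_0,\ldots,K_m)$ before an execution of Step 2.1. Since $\tau>u$ has probability $e^{-Ku}$, the expected change of $\mathcal E$ in that step is
\[
\E\left[\Phi(Y+\bar\tau V)-\Phi(Y)\right]=\int_0^{1-t}e^{-Ku}\sum_{j=0}^m\nabla_j\Phi(Y+uV)^Tv^j\,du.
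\]
The pair $(\tau,j)$ has density $K_je^{-Ku}$. By \eqref{eq:jump}, the expected change in the ensuing Steps 2.2--2.3, counted as zero if they are not executed, is at most
\[
\int_0^{1-t}e^{-Ku}\sum_{j=0}^m\left(\nabla_j\Phi(Y+uV)^T(v^*-v^j)+\nu_j\right)du.
\]
The terms with $v^j$ cancel in the sum of the two integrals. By \eqref{eq:diag}, this sum is at most $(-\epsilon\delta/5+m\nu)\E[\bar\tau]=-\frac4{25}\epsilon\delta\,\E[\bar\tau]$.

Thus $\mathcal E+\frac4{25}\epsilon\delta t$ is a supermartingale along the inner loop. It is bounded, because $Y$ and $V$ stay in a compact set, and the loop ends almost surely with $t=1$. Its initial value is
\[
\Phi(Y_k)+\Psi_k+\frac{(m+1)\|v^*\|^2}{2\eta}\le\Phi(Y_k)+\Psi_k+\frac2{25}\epsilon\delta.
\]
By Lemma \ref{lem:inv}(b) and the acceptance rule in Step 3, its final value is at least $\Phi(Y_{k+1})+\Psi_{k+1}+\frac4{25}\epsilon\delta$. Optional stopping completes the proof.
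\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:upper}
Suppose that A1--A3 hold and $0<\epsilon\le G$. Let $\{x_k\}_{k\ge0}$ be generated by Algorithm 1, and set
\[
\mathcal T=13\,\frac{\Delta+G\delta}{\delta\epsilon}+4m.
\]
Then:
\begin{itemize}
\item[(a)] $x_k\in\Omega$ and $f_i(x_k)\le f_i(x_0)+G\delta/3$ for all $k$ and all $i\in I$;
\item[(b)] the expected number of indices $k$ with $\chi_\delta(x_k)>\epsilon$ is at most $\mathcal T$;
\item[(c)] for every $i\in I$, the expected number of evaluations of $f_i$ needed to generate a $(\delta,\epsilon)$-Pareto critical iterate is at most $\mathcal T(2\bar K_i+1)$, with $\bar K_i$ given in \eqref{eq:Kbar}.
\end{itemize}
When all data other than $\epsilon$ are fixed, the bound in (c) has the order \eqref{eq:main}.
\end{theorem}

\begin{proof}
Item (a) is contained in Lemma \ref{lem:inv}. The sequence $\Phi(Y_k)+\Psi_k$ is nonincreasing, starts at $\frac8{15}\delta\sqrt{mG\epsilon}$, and is bounded below by $-\Delta-G\delta/3$. Summing the inequality of Lemma \ref{lem:dec}, we get
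\[
\sum_{k\ge0}\mathbb P\left(\chi_\delta(x_k)>\epsilon\right)\le\frac{25\Delta}{2\delta\epsilon}+\frac{25G}{6\epsilon}+\frac{20}3\sqrt{\frac{mG}\epsilon}\le\mathcal T,
\]
since $2\sqrt{mG/\epsilon}\le m+G/\epsilon$. This is (b). The event $\chi_\delta(x_k)>\epsilon$ is determined before iteration $k$ starts, so (c) follows from (b) and Lemma \ref{lem:rates}. Finally, $\frac2{1+3\theta_i}\ge\frac12$ and $1+\frac2{1+3\theta_i}=\frac{3(1+\theta_i)}{1+3\theta_i}$.
\end{proof}

Algorithm 1 does not certify which iterates are critical. As usual for randomized methods, one can return a random iterate.

\begin{corollary}\label{cor:random}
Under the assumptions of Theorem \ref{thm:upper}, let $T=\lceil3\mathcal T\rceil$ and draw $k$ uniformly from $\{0,\ldots,T-1\}$. Then $x_k$ is $(\delta,\epsilon)$-Pareto critical with probability at least $2/3$. Computing it takes at most $T(2\bar K_i+1)$ expected evaluations of $f_i$.
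\end{corollary}

\begin{proof}
By Theorem \ref{thm:upper}(b), the probability of failure is at most $\mathcal T/T$. The count follows from Lemma \ref{lem:rates}.
\end{proof}

\section{The Case of the Classical Measure}\label{sec:zero}

For the criterion $\|s(x)\|\le\epsilon$ there is no acceleration to preserve, and it is enough to reuse old gradients. For each objective we store the point $a_i$ where it was last evaluated, the length $\ell_i$ of the path travelled since then, and a radius $\rho_i$. To \emph{refresh} objective $i$ at $x$ means to evaluate $f_i$ at $x$, to halve $\rho_i$ unless
\begin{equation}\label{eq:refresh}
\|\nabla f_i(x)-\nabla f_i(a_i)\|\le\frac\epsilon6\quad\text{and}\quad f_i(x)\le f_i(a_i)-\frac{\epsilon\ell_i}3,
\end{equation}
and then to set $a_i:=x$ and $\ell_i:=0$.

\begin{mdframed}
\noindent\textbf{Algorithm 2.} Universal Nonmonotone Method with Reused Gradients
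\step{0} Given $x_0\in\Omega$ and $\epsilon>0$, evaluate all objectives at $x:=x_0$. Set $a_i:=x_0$, $\ell_i:=0$ and $\rho_i:=\epsilon$ for $i\in I$.
\step{1} Compute the solution $\tilde s$ of \eqref{eq:sub} with $g_i=\nabla f_i(a_i)$.
\step{2} If $\|\tilde s\|>\epsilon/2$, go to Step 3. Otherwise, refresh all objectives at $x$. Then stop if $\|s(x)\|\le\epsilon$, and return to Step 1 if not.
\step{3} Let $t=\min\{\|\tilde s\|,\min_{i\in I}(\rho_i-\ell_i)\}$. Set $x:=x+t\tilde s/\|\tilde s\|$ and add $t$ to every $\ell_i$. Refresh the objectives with $\ell_i=\rho_i$, and return to Step 1.
\end{mdframed}

The following bound does not use A3, and all evaluations take place in $\Omega$.

\begin{theorem}\label{thm:zero}
Suppose that A2 holds and that A1 holds on $\Omega$ with all $\theta_i>0$. Let
\[
\bar\rho_i=\left(\frac{\epsilon}{6H_i}\right)^{\frac1{\theta_i}},\qquad\sigma=2\max_{j\in I}H_j\epsilon^{1+\theta_j},\qquad J=\sum_{j\in I}\left\lceil\log_2(\epsilon/\bar\rho_j)\right\rceil_+.
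\]
Then Algorithm 2 stops at a point $x\in\Omega$ with $\|s(x)\|\le\epsilon$ and $f_j(x)\le f_j(x_0)+\sigma$ for all $j\in I$. The number of evaluations of $f_i$ is at most
\[
2+J+\frac{3(\Delta+\sigma)}{\epsilon}\max\left\{\frac1\epsilon,\frac2{\bar\rho_i}\right\}=\mathcal O\left(\epsilon^{-\left(1+\frac1{\theta_i}\right)}\right).
\]
\end{theorem}

\begin{proof}
The iterates are feasible by convexity. At all times $\|x-a_i\|\le\ell_i\le\rho_i$, and Lemma \ref{lem:sub} gives $\nabla f_i(a_i)^T(x-a_i)\le-\epsilon\ell_i/2$. By \eqref{eq:holder},
\begin{equation}\label{eq:stretch}
f_i(x)\le f_i(a_i)-\frac{\epsilon\ell_i}2+H_i\ell_i^{1+\theta_i}.
\end{equation}
Hence \eqref{eq:refresh} holds whenever $\rho_i\le\bar\rho_i$. It follows that $\rho_i\ge\min\{\epsilon,\bar\rho_i/2\}$ and that there are at most $J$ halvings in total.

Let $\Lambda$ be the length of the path from $x_0$ to the current point $x$, and cut this path at the refreshes of objective $i$. On the parts that end without a halving, use \eqref{eq:refresh}. On the others, including the unfinished last part, use \eqref{eq:stretch}. The latter parts have distinct radii among $\epsilon,\epsilon/2,\epsilon/4,\ldots$, so their error terms sum to at most $\sigma$. Thus $f_i(x)\le f_i(x_0)-\epsilon\Lambda/3+\sigma$ for all $i$, and A2 gives $\Lambda\le3(\Delta+\sigma)/\epsilon$. Step 3 therefore refreshes objective $i$ at most $\Lambda\max\{1/\epsilon,2/\bar\rho_i\}$ times.

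Suppose that Step 2 refreshes all objectives and does not stop. Then $\|\tilde s\|\le\epsilon/2$ and $\|s(x)\|>\epsilon$, so Lemma \ref{lem:sub} gives $\max_j\|\nabla f_j(x)-\nabla f_j(a_j)\|\ge\|s(x)\|/6>\epsilon/6$ before the refresh. Some radius is halved, so this happens at most $J$ times. Finally, every execution of Step 3 either refreshes an objective or has $t>\epsilon/2$. Hence the algorithm stops, and adding the counts gives the bound.
\end{proof}

\section{Lower Complexity Bounds}\label{sec:lower}

We construct one objective that depends on many hidden directions, of which an evaluation discloses essentially one at a time. It is built in three stages. Fix integers $L,q\ge1$ and set
\[
B=2^L-1,\qquad N=4qB,\qquad\alpha=\frac1{100q}.
\]
A vector $z\in\R^N$ is split into $B$ blocks $z^1,\ldots,z^B$ of size $4q$.

The first stage compresses a block into one number. For $\zeta\in\R^{4q}$, let $\zeta_{(1)}\le\cdots\le\zeta_{(4q)}$ be the numbers $\zeta_l+l/(8q)$ in sorted order, and define
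\[
w(\zeta)=1+\max\left\{-1,\min\{\zeta_{(2q)},1\}\right\}+\frac1q\sum_{l=2q+1}^{3q}\left(\zeta_{(l)}-1\right)_+.
\]

\begin{lemma}\label{lem:w}
The function $w$ is nonnegative and nondecreasing in each variable. Moreover:
\begin{itemize}
\item[(a)] $|w(\zeta)-w(\zeta')|\le\min\{2\|\zeta-\zeta'\|_\infty,\ 2+\|\zeta-\zeta'\|/\sqrt q\}$.
\item[(b)] If $\zeta_{(2q)}\ge-1$, then $w(\zeta+t\one)\ge w(\zeta)+t$ for all $t\ge0$.
\item[(c)] Let $\bar\zeta$ vanish outside a set $\mathcal J$ of at most $q$ indices. On the cube $\|\zeta-\bar\zeta\|_\infty<3\alpha$ we have $w<2$, and $w$ depends only on the variables in $\mathcal J\cup\{l^*\}$, for some $l^*\notin\mathcal J$ determined by $\bar\zeta$ and $\mathcal J$.
\end{itemize}
\end{lemma}

\begin{proof}
Sorting is monotone and nonexpansive in both norms. Together with the Cauchy--Schwarz inequality, this gives the first assertions and (a). Along $\zeta+t\one$, the second term of $w$ has slope $1$ until $\zeta_{(2q)}+t=1$. From then on, the third term has slope $1$. This proves (b).

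On the cube in (c), at least $3q$ of the numbers $\zeta_l+l/(8q)$ lie in $(0,1)$. Hence $0<\zeta_{(2q)}\le\zeta_{(3q)}<1$ and $w=1+\zeta_{(2q)}<2$. Also $|\zeta_{(2q)}-\bar\zeta_{(2q)}|<3\alpha$. If $l\notin\mathcal J$ and $|l/(8q)-\bar\zeta_{(2q)}|>6\alpha$, then $\zeta_l+l/(8q)$ never equals $\zeta_{(2q)}$ on the cube, so $w$ does not depend on $\zeta_l$ there. Since $12\alpha<1/(8q)$, at most one $l\notin\mathcal J$ violates this condition.
\end{proof}

The second stage arranges the blocks in a binary tree. Put $D_h=h2^{h+1}$ and $E_h=D_h+2^{h+2}$, so that $D_{h+1}=E_h+D_h$. Let $P_0=+\infty$, a constant with no variables. For $0\le h<L$, define $P_{h+1}$ on nonnegative vectors $(u',y,u'')$, with $u',u''\in\R^{2^h-1}$ and $y\in\R$, by
\begin{equation}\label{eq:tree}
P_{h+1}(u',y,u'')=\max\Big\{\min\{P_h(u'),\,D_h+y,\,E_h\},\ \min\{(L+1)(y-2),\,E_h+P_h(u'')\}\Big\}.
\end{equation}
For $1\le h\le L$, the function $P_h$ is finite, nonnegative, nondecreasing and $2L$-Lipschitz for $\|\cdot\|_\infty$. For $\lambda\ge0$ we also define sets $S_h(\lambda)$ of $h$ variables of $P_h$, starting from $S_0(\lambda)=\emptyset$. If $\lambda<E_h$, then $S_{h+1}(\lambda)$ consists of $y$ and the variables $S_h(\lambda)$ of $u'$. Otherwise it consists of $y$ and the variables $S_h(\lambda-E_h)$ of $u''$. Every $E_h$ is a multiple of $4$, so $S_h$ is constant on each interval $[4a,4a+4)$ with $a$ an integer.

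\begin{lemma}\label{lem:tree}
Let $0\le h\le L$.
\begin{itemize}
\item[(a)] Let $1\le p\le2^h-1$. On the set of $u\ge0$ with $u_b<2$ for all $b\ge p$, we have $P_h\le D_h$, and $P_h$ depends only on $u_1,\ldots,u_p$.
\item[(b)] If $P_h(u)\ge\lambda\ge0$, then $P_h(u+t\one_{S_h(\lambda)})\ge\lambda+t$ for all sufficiently small $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Both items are trivial for $h=0$, and we pass from $h$ to $h+1$. Let $M_1\ge0$ and $M_2$ be the two minima in \eqref{eq:tree}.

(a) If position $p$ lies in $u'$, then $y<2$ and $P_h(u')\le D_h$. So $M_2<0$ and $P_{h+1}=P_h(u')$. If $p$ is the position of $y$, then again $M_2<0$, and $P_{h+1}=M_1\le E_h$ does not involve $u''$. If $p$ lies in $u''$, the induction hypothesis for $u''$ gives the claim, with $P_{h+1}\le E_h+D_h$.

(b) Suppose first that $\lambda<E_h$. If $M_1\ge\lambda$, then increasing $y$ and the variables $S_h(\lambda)$ of $u'$ by a small $t$ gives $M_1\ge\lambda+t$. If $M_2\ge\lambda$, then increasing $y$ gives $M_2\ge\lambda+t$, because $E_h+P_h(u'')>\lambda$.

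Suppose now that $\lambda\ge E_h$. We claim that $M_2\ge\lambda$. Indeed, $M_1\ge\lambda$ forces $\lambda=E_h$ and $y\ge2^{h+2}$. In that case $(L+1)(y-2)\ge(h+2)2^{h+1}=E_h$, so $M_2\ge\lambda$ as well. In particular, $P_h(u'')\ge\lambda-E_h$. Increasing $y$ and the variables $S_h(\lambda-E_h)$ of $u''$ gives $M_2\ge\lambda+t$.
\end{proof}

The third stage smooths the resulting function and penalizes negative variables. Define
\[
Q(z)=\min\left\{P_L\left(w(z^1),\ldots,w(z^B)\right),\ D_L+8L\right\},\qquad\tilde Q(z)=\E\,Q(z+\xi),
\]
where $\xi$ has independent components with density $\alpha^{-1}\cos^2(\pi t/(2\alpha))$ on $[-\alpha,\alpha]$. With $a(z)=(-z-\frac12\one)_+$, let
\[
R(z)=\sqrt{1+\|a(z)\|^2/q}\qquad\text{and}\qquad W(z)=R(z)-\tilde Q(z).
\]
A set $\mathcal J\subset\{1,\ldots,N\}$ is called \emph{admissible} if, for some $p\le B$, it consists of all indices of the blocks $1,\ldots,p-1$ and fewer than $q$ indices of block $p$.

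\begin{lemma}\label{lem:W}
We have $W\ge W(0)-6L2^L$ and $\|\nabla W\|\le5L$, and $\nabla W$ is $1260Lq$-Lipschitz. Let $\bar z$ vanish outside an admissible set $\mathcal J$, and let $\mathcal C=\{z:\|z-\bar z\|_\infty<2\alpha\}$. Then:
\begin{itemize}
\item[(a)] on $\mathcal C$, the function $W$ depends only on the variables in $\mathcal J\cup\{l^*\}$, where $l^*\notin\mathcal J$ is an index of block $p$ determined by $\bar z$ and $\mathcal J$;
\item[(b)] for each $z\in\mathcal C$ there is a unit vector $e$ such that
\[
\nabla W(z')^Te\le-\frac1{9L\sqrt q}\quad\text{for all }z'\in B[z;\sqrt q/8].
\]
\end{itemize}
\end{lemma}

\begin{proof}
The function $Q$ is nondecreasing and $4L$-Lipschitz, and $0\le Q\le D_L+8L\le6L2^L$. The same is true of $\tilde Q$. Let $k$ be the density of $\xi$. The components of $\nabla k(\xi)/k(\xi)$ are independent and centered, with variance $\pi^2/\alpha^2$. By the Cauchy--Schwarz inequality, $\int|\nabla k^Tv|\le\pi\|v\|/\alpha$ for every $v$. Since $\nabla\tilde Q(z)=\int\nabla Q(y)k(y-z)\,dy$, the gradient of $\tilde Q$ is Lipschitz with constant $4L\pi/\alpha=400\pi Lq$. Moreover, $R\ge R(0)$, and $\nabla R=-a/(qR)$ is bounded by $1$ and $1$-Lipschitz. The first assertions follow.

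(a) For $z\in\mathcal C$, the point $z+\xi$ lies in the open cube of radius $3\alpha$ around $\bar z$. There, Lemma \ref{lem:w}(c) gives $w<2$ on all blocks $b\ge p$. By Lemma \ref{lem:tree}(a), $Q$ depends only on the first $p$ blocks, and Lemma \ref{lem:w}(c) provides $l^*$. Also, the components of $a$ outside $\mathcal J$ vanish on $\mathcal C$.

(b) Let $z'\in B[z;\sqrt q/8]$, so that $\|a(z')-a(z)\|\le\sqrt q/8$. Suppose first that $\|a(z)\|\ge\sqrt q/4$, and take $e=a(z)/\|a(z)\|\ge0$. Then $\nabla\tilde Q(z')^Te\ge0$. Furthermore, $a(z')^Te\ge\|a(z)\|/2$ and
\[
qR(z')=\sqrt q\sqrt{q+\|a(z')\|^2}\le\tfrac92\sqrt q\,\|a(z)\|.
\]
Hence $\nabla W(z')^Te\le-1/(9\sqrt q)$.

Suppose now that $\|a(z)\|<\sqrt q/4$. Consider any $z''$ with $\|z''-z'\|_\infty\le\alpha$. Every block $\zeta$ of $z''$ satisfies $\zeta_{(2q)}\ge-1$. Otherwise, $2q$ components of $a(z')$ would exceed $0.49$, contradicting $\|a(z')\|<3\sqrt q/8$.

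Let $\lambda$ and $\lambda''$ be the values of $P_L(w(\cdot),\ldots,w(\cdot))$ at $z$ and $z''$. As in (a), Lemma \ref{lem:tree}(a) gives $\lambda\le D_L$. By Lemma \ref{lem:w}(a), the value of $w$ on each block changes by at most $2+\frac18+2\alpha\le3$ from $z$ to $z''$. So $|\lambda''-\lambda|\le6L$, and in particular $\lambda''<D_L+8L$.

Let $S$ be the union of the sets $S_L(\mu)$ over all $\mu\ge0$ with $|\mu-\lambda|\le6L$. At most $3L+2\le5L$ distinct sets occur, so $|S|\le5L^2$. Let $v\in\R^N$ be the indicator vector of the blocks in $S$. It depends only on $z$, and $\|v\|\le\sqrt{20q}\,L$. By Lemmas \ref{lem:w}(b) and \ref{lem:tree}(b), we have $Q(z''+tv)\ge Q(z'')+t$ for all small $t>0$. The difference quotients of $Q$ along $v$ are nonnegative, so Fatou's lemma gives $\nabla\tilde Q(z')^Tv\ge1$. Since $\nabla R(z')^Tv\le0$, the vector $e=v/\|v\|$ has the required property.
\end{proof}

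In the next theorem a method may be randomized and may evaluate $f_i$ anywhere in $\R^n$. It knows $\Omega$, all the constants, and all objectives other than $f_i$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ and $i\in I$, and fix $H_j>0$ and $\theta_j\in[0,1]$ for $j\in I$. Let $\Delta,G,\delta,\epsilon>0$ satisfy $\epsilon\le G$ and $4G\delta\le\Delta$. Set
\[
M=\frac{\Delta}{\delta\epsilon},\qquad K_i^*=\min\left\{\left(\frac{H_i\delta^{\theta_i}}{\epsilon}\right)^{\frac2{1+3\theta_i}},\ \frac{G^2}{\epsilon^2}\right\},
\]
and suppose that $K_i^*\ge C\log^4M$. For all sufficiently large $n$, there is a family of problems \eqref{eq:problem} satisfying A1--A3, with a common set $\Omega$ and common linear objectives $f_j$, $j\ne i$, for which the following holds. If, on every problem of the family, a method returns with probability at least $2/3$ a point $\bar x\in\Omega$ with
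\begin{equation}\label{eq:success}
\chi_\delta(\bar x)\le\epsilon\quad\text{and}\quad f_j(\bar x)\le f_j(x_0)+\frac\Delta8\quad\text{for all }j\in I,
\end{equation}
then on one of these problems its expected number of evaluations of $f_i$ is at least
\[
c\,\frac{\Delta}{\delta\epsilon}\cdot\frac{K_i^*}{\log^6M}.
\]
\end{theorem}

\begin{proof}
Let $L$ be the largest integer with $27648L^22^L\le M$, and let $q=\lfloor K_i^*/(12000L^2)^2\rfloor$. We have $M\ge4G/\epsilon\ge\max\{4,4\sqrt{K_i^*}\}$. So, if $C$ is large enough, then $L,q\ge1$ and $qB/4\ge cMK_i^*/\log^6M$ for a suitable $c$. We show that the expected number of evaluations must exceed $qB/4$ on some problem.

\emph{The family.} Put $\gamma=\sqrt q/(8\delta)$ and $\beta=576L\epsilon\delta$, so that $\beta\gamma=72L\sqrt q\,\epsilon$. For a matrix $U\in\R^{(n-1)\times N}$ with orthonormal columns $u_1,\ldots,u_N$, define
\[
g_U(x)=\beta\left(W(\gamma U^Tx)-W(0)+\frac{\sqrt{1+\gamma^2\|x\|^2}-1}{18L\sqrt q}\right),\quad x\in\R^{n-1}.
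\]
By Lemma \ref{lem:W}, we have $g_U\ge-\Delta/8$ and $\|\nabla g_U\|\le432L^2\sqrt q\,\epsilon\le G/2$, and $\nabla g_U$ is Lipschitz with constant $11349L^2q^2\epsilon/\delta$. Let $A=\max\{\Delta,G^2\delta/\epsilon\}$, and define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(2-t/A)_+\}$. With variables $(x,t)\in\R^{n-1}\times\R$ and starting point $0$, let
\[
\Omega=\R^{n-1}\times\left[-\frac\Delta G,\frac\Delta G\right],\qquad f_i(x,t)=\psi(g_U(x))+\frac{Gt}2,\qquad f_j(x,t)=-\frac{Gt}2\quad(j\ne i).
\]
All objectives vanish at $0$, are at least $-\Delta$ on $\Omega$, and satisfy A3. At two points a distance $\rho$ apart, the gradients of $f_i$ differ by at most
\[
12000L^2\epsilon\min\left\{q^{1/2},\frac{q^2\rho}\delta\right\}\le12000L^2\epsilon\,q^{\frac{1+3\theta_i}2}\left(\frac\rho\delta\right)^{\theta_i}\le H_i\rho^{\theta_i}.
\]
Thus A1--A3 hold. There is also a number $\Gamma$, independent of $n$ and $U$, such that $g_U(x)>2A$ whenever $\gamma\|x\|>\Gamma$. At such points $f_i$ carries no information on $U$.

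\emph{Points that violate \eqref{eq:success}.} Suppose that $(x,t)$ satisfies the second condition in \eqref{eq:success}. Then
\begin{equation}\label{eq:interior}
-\frac{\Delta}{4G}\le t\le\frac{\Delta}{2G}\qquad\text{and}\qquad g_U(x)\le\frac\Delta4.
\end{equation}
Hence $\gamma\|x\|\le\Gamma$, the ball of radius $\delta$ around $(x,t)$ lies in $\Omega$, and $g_U<A$ on $B[x;\delta]$. Suppose also that $\gamma U^Tx$ lies in a cube $\mathcal C$ as in Lemma \ref{lem:W}, and let $e$ be the corresponding unit vector. For $x'\in B[x;\delta]$,
\[
\nabla g_U(x')^TUe\le\beta\gamma\left(-\frac1{9L\sqrt q}+\frac1{18L\sqrt q}\right)=-4\epsilon.
\]
The direction $d=\frac\delta{\sqrt2}(Ue,4\epsilon/G)$ has norm at most $\delta$. Along it, every objective has derivative at most $-\sqrt2\epsilon\delta$ on the whole ball. So $\chi_\delta(x,t)>\epsilon$, and \eqref{eq:success} fails.

\emph{Hiding the columns.} Draw $U$ uniformly at random and fix the random bits of the method. We simulate at most $qB-1$ evaluations while maintaining an admissible set $\mathcal J$ of disclosed columns, initially empty. At a query $(x,t)$, let $\bar z_l=\gamma u_l^Tx$ for $l\in\mathcal J$ and $\bar z_l=0$ otherwise. Add to $\mathcal J$ the index $l^*$ from Lemma \ref{lem:W}(a). If its block now has $q$ indices in $\mathcal J$, add the rest of that block. Answer with the value and gradient obtained by replacing the undisclosed columns of $U$ by zero. The set $\mathcal J$ remains admissible, because fewer than $qB$ queries are answered.

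Each query, each new index and the output are functions of the columns disclosed earlier. By induction, given these columns, the others form a uniformly distributed orthonormal system in their orthogonal complement. Consider a query or output with $\gamma\|x\|\le\Gamma$, and an index $l$ not yet disclosed at that moment. By Chebyshev's inequality, $|\gamma u_l^Tx|>\alpha$ has probability at most $\Gamma^2/(\alpha^2(n-1-N))$. There are at most $N^2$ such pairs. For large $n$, with probability at least $3/4$ none of these events occurs.

In that case $\gamma U^Tx\in\mathcal C$ for every query or output with $\gamma\|x\|\le\Gamma$. By Lemma \ref{lem:W}(a) and the choice of $\Gamma$, all simulated answers are the true ones. By the previous step, the output violates \eqref{eq:success}. Therefore, averaging over $U$ and the random bits, the probability of succeeding with fewer than $qB$ evaluations is at most $1/4$. If the expected number of evaluations were at most $qB/4$ for every $U$, Markov's inequality would bound the average probability of success by $1/2$. This is a contradiction.
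\end{proof}

Comparing this with Sections \ref{sec:method} and \ref{sec:zero} identifies the optimal exponent of each objective.

\begin{corollary}\label{cor:opt}
Fix $m\ge2$, $\Delta$, $G$ and the H\"older data. Consider methods that, in every dimension and for every problem satisfying A1--A3, return with probability at least $2/3$ a critical point in the sense specified below with $f_j(\bar x)\le f_j(x_0)+\Delta/8$ for all $j\in I$. As $\epsilon\to0$, the least possible worst-case expected number of evaluations of $f_i$ is, up to powers of $\log(1/\epsilon)$:
\begin{itemize}
\item[(a)] of order $\epsilon^{-\frac{3(1+\theta_i)}{1+3\theta_i}}$ for $(\delta,\epsilon)$-Pareto criticality, with $\delta\le\Delta/(4G)$ fixed;
\item[(b)] of order $\epsilon^{-(1+1/\theta_i)}$ for the criterion $\|s(\bar x)\|\le\epsilon$, provided that all $\theta_j>0$.
\end{itemize}
Algorithms 1 and 2, respectively, attain these orders for all $i\in I$ at once.
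\end{corollary}

\begin{proof}
The upper bounds are Corollary \ref{cor:random} and Theorem \ref{thm:zero}, since $G\delta/3\le\Delta/8$ and $\sigma\to0$. The lower bound in (a) is Theorem \ref{thm:lower}.

For (b), apply that theorem with $\delta=(\epsilon\log^9(1/\epsilon)/H_i)^{1/\theta_i}$. For small $\epsilon$ we have $K_i^*\ge\log^{9/2}(1/\epsilon)$, so its hypotheses hold. Its instances satisfy A1 and A3 on all of $\R^n$. By \eqref{eq:interior}, an acceptable output $\bar x$ is at distance at least $\Delta/(2G)>\max\{\epsilon,\delta\}$ from the boundary of $\Omega$. If $\|s(\bar x)\|\le\epsilon$, the constraint in \eqref{eq:sub} is then inactive, and $-s(\bar x)$ is a convex combination of the gradients at $\bar x$. By Remark \ref{rem:gold}, $\chi_\delta(\bar x)\le\epsilon$. Thus the lower bound applies, and $M$ has order $\epsilon^{-(1+1/\theta_i)}$ up to logarithmic factors.
\end{proof}

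\begin{remark}\label{rem:gap}
Under A3, assumption A1 also holds with $(H_i,\theta_i)$ replaced by $(2G,0)$. So, for fixed $m$ and under the hypotheses of Theorem \ref{thm:lower}, Algorithm 1 needs $\mathcal O(M\max\{K_i^*,\sqrt{G/\epsilon}\})$ expected evaluations of $f_i$. Whenever $K_i^*\ge\sqrt{G/\epsilon}$, this matches the lower bound in all of $\Delta$, $H_i$, $G$, $\delta$ and $\epsilon$, up to the factor $\log^6M$. The term $\sqrt{G/\epsilon}$ comes from the penalties in the merit function. It leaves a gap in the dependence on $\delta$ for the smoother objectives, which we have not closed.
\end{remark}

\section{Conclusion}

We have shown that, for nonconvex multiobjective problems with H\"older continuous gradients, the roughest objective need not determine the cost of the others. For the classical criticality measure, the exponent $1+1/\theta_{\min}$ of \cite{PG} can be replaced by $1+1/\theta_i$ in the count for objective $i$. For the Goldstein relaxation with a fixed radius and a known gradient bound, the exponent becomes $3(1+\theta_i)/(1+3\theta_i)$, which never exceeds $3$. Each family of exponents is attained in a single run without knowledge of the H\"older data. For small radius and in high dimension, both are optimal among randomized first-order methods whose output nearly dominates the starting point. The gap described in Remark \ref{rem:gap} and the best dependence of these separate counts on $m$ are left open. The practical behaviour of the two methods has not been tested.

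\begin{thebibliography}{99}

\bibitem{AQRY} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. In \emph{ICML}, 2016.

\bibitem{CDM} L.~Calder\'on, M.~A. Diniz-Ehrhardt, and J.~M. Mart\'inez. On high-order model regularization for multiobjective optimization. \emph{Optim. Methods Softw.}, 37, 2022.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023. arXiv:2302.03775.

\bibitem{DI} L.~M. Gra\~na Drummond and A.~N. Iusem. A projected gradient method for vector optimization problems. \emph{Comput. Optim. Appl.}, 28:5--29, 2004.

\bibitem{Even} M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. In \emph{NeurIPS}, 2021.

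\bibitem{FS} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51:479--494, 2000.

\bibitem{FVV} J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.}, 34:949--959, 2019.

\bibitem{GP} B.~Gebken and S.~Peitz. An efficient descent method for locally Lipschitz multiobjective optimization problems. \emph{J. Optim. Theory Appl.}, 188:696--723, 2021.

\bibitem{Goldstein} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 13:14--22, 1977.

\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint arXiv:2612.39689, 2026.

\bibitem{GN} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem{Hermant} J.~Hermant et al. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity without additional mechanisms. Preprint, 2026.

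\bibitem{Kornowski} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.

\bibitem{Lan} G.~Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159:201--235, 2016.

\bibitem{MIY} Y.~Miyazaki, M.~Ito, and S.~Yagishita. A proximal gradient method with adaptive backtracking for weakly smooth multiobjective optimization. arXiv:2608.02201, 2026.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 152:381--404, 2015.

\bibitem{NS} Yu.~Nesterov and S.~U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.}, 27:110--123, 2017.

\bibitem{PG} M.~E. Pinheiro and G.~N. Grapiglia. Universal nonmonotone line search method for nonconvex multiobjective optimization problems with convex constraints. \emph{Comput. Appl. Math.}, 44:56, 2025. arXiv:2411.09466.

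\bibitem{Sampaio} P.~R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

\bibitem{TE} J.~Thomann and G.~Eichfelder. A trust-region algorithm for heterogeneous multiobjective optimization. \emph{SIAM J. Optim.}, 29:1017--1047, 2019.

\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.

\bibitem{ZC} Q.~Zhang and A.~Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In \emph{ICML}, 2024.

\end{thebibliography}

\end{document}
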